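# NORMAL MIXTURE APPROXIMATION WITH A FLOOR ON THE MASSES

Claude

*Autonomous unpublished manuscript*

**Abstract**—The normal mixture sieves of Priebe and Marchette (*Pattern Recognition* **26**, 771–785 (1993)) require every mass to be at least some $\varepsilon>0$. The effect of this floor on univariate $L_1$ approximation is investigated. Let $L=\ln(1/\varepsilon)\to\infty$, and allow at least $L^{3/2}$ terms. Over unit-variance normal location mixtures with means in a fixed interval $[-D,D]$, $D\ge1$, the worst-case error is $\exp\{-(\frac12+o(1))L\ln L\}$ when the terms share a freely chosen variance. It is $\exp\{-\Theta(L^{3/2})\}$ when each term has its own variance. Mixtures of $m$ equal masses are the case $\varepsilon=1/m$. Matching bounds are also obtained when the true variances fill a short interval and, with individual variances, for fixed mixing distributions with exponentially thin ends.

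Density estimation  Mixture model  Method of sieves  Chebyshev-type quadrature  Heat polynomials

## 1. INTRODUCTION

An estimator confined to a sieve can be no more accurate than the best member of that sieve. Priebe and Marchette [1], building on Geman and Hwang [2], consider four sieves of $m$-term normal mixtures, with equal or individual masses and with common or individual variances. They regard the last combination as the most powerful, but do not quantify the advantage. All four sieves bound the masses from below, by $1/m$ or by a number $\varepsilon_m$. Such a floor also appears in constrained EM algorithms [3]. In this paper we ask what the floor costs, and how much of the loss can be recovered through the variances.

Without a floor, approximation of normal location mixtures is well understood [4–7]. For mixing distributions on a fixed interval, Ma, Wu and Yang [7] show that the worst-case error of $m$ unit-variance terms is $\exp\{-\Theta(m\ln m)\}$. The Gauss quadrature behind this result gives no control of the smallest mass. For equal masses, the bounds known to us for this class are powers of $m$: random sampling gives $m^{-1/2}$ [8], and quantiles give $m^{-1}$. Equal-weight quadrature has its own literature [9–12], as do equal-weight exponential sums with complex frequencies [13], but these works do not vary the width of a kernel.

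We find that the variances change the nature of the rate. Write $L=\ln(1/\varepsilon)$ for a floor $\varepsilon$, take the worst case over unit-variance location mixtures with means in a fixed $[-D,D]$, $D\ge1$, and allow at least $L^{3/2}$ terms. If the fitted variance is held at its true value, the error is at least a constant times $\varepsilon$. With a freely chosen common variance, the logarithm of the reciprocal error is asymptotic to $\frac12L\ln L$. With individual variances it has exact order $L^{3/2}$. Further terms do not improve these rates.

Several tools are borrowed. Moment matching is used as in references [5–7]. Lemma 2 is a variant of Theorem 4 of Kane [12], proved by his method. The idea of testing the weight of an extreme node against a polynomial goes back to Bernstein [9], and Lemma 5 is a formula of Carleman type [14]. The heat equation linking mean and variance is familiar from work on weak identifiability [15].

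In Section 2 we set out the sieves and the notation. Section 3 contains the theorems and their proofs. Section 4 works through three examples.

## 2. SIEVES WITH A MASS FLOOR

Let $\phi(x;\mu,\sigma^2)$ be the normal density, $\phi$ the standard one, and $\xi$ a standard normal variable. For $0<\varepsilon\le1/m$, let

$$S_m^4(\varepsilon)=\Big\{\sum_{j=1}^m\pi_j\phi(\cdot\,;\mu_j,\sigma_j^2):\ \sum_j\pi_j=1,\ \pi_j\ge\varepsilon\Big\},$$

and let $S_m^2(\varepsilon)$ be the subset with $\sigma_1=\dots=\sigma_m$. The equal-mass sieves are $S_m^1=S_m^2(1/m)$ and $S_m^3=S_m^4(1/m)$. Reference [1] also bounds the means and variances. Our lower bounds on the error need no such constraints, and our approximants satisfy the ones used there, $|\mu_j|\le m$ and $1/m\le\sigma_j^2\le m$.

We identify the point $(y,t)$, $t<1$, with $\phi(\cdot\,;y,1-t)$. For a probability measure $G$ on such points, write

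$$\alpha_G=\int\phi(\cdot\,;y,1-t)\,dG(y,t).$$

For $D\ge1$ and $\theta\ge0$, let $A(D,\theta)$ be the set of $\alpha_G$ with $G$ on $[-D,D]\times[-\theta,0]$. These are all mixtures, finite or not, with means in $[-D,D]$ and variances in $[1,1+\theta]$. With distances in $L_1$, put

$$E^i=\sup_{\alpha_0\in A(D,\theta)}\operatorname{dist}(\alpha_0,S_m^i(\varepsilon))\quad(i=2,4),\qquad L=\ln\frac1\varepsilon,\qquad\kappa=\theta+\frac{D^2}{L}.$$

Since $D\ge1$, small $\kappa$ implies large $L$. The letters $c,C$ denote positive constants that may change from line to line.

The heat polynomials are defined by

$$e^{yz-tz^2/2}=\sum_{k\ge0}H_k(y,t)z^k/k!.$$

Let $W_N$ be the span of $H_0,\dots,H_N$. Each $q\in W_N$ has degree at most $N$ in either variable and satisfies $q_t+\frac12q_{yy}=0$. Thus $q(y+B_s,t+s)$ is a martingale for Brownian motion $B_s$.

Let $h_k$ be the Hermite polynomials orthonormal for $\phi$. They satisfy

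$$xh_k=\sqrt{k+1}\,h_{k+1}+\sqrt k\,h_{k-1},\qquad h_k(x)^2\le e^{x^2/2},\tag{1}$$

and the zeros of $h_k$ lie in $[-2\sqrt k,2\sqrt k]$ [16, 17]. For a polynomial $p$ of degree at most $N$ and an interval $J$, the inequalities of Nikolskii and Chebyshev [18] give

$$\max_J|p|\le\frac{CN^2}{|J|}\int_J|p|,\qquad |p(x)|\le e^{2N\sqrt{\operatorname{dist}(x,J)/|J|}}\max_J|p|.\tag{2}$$

The exponent $3/2$ can be anticipated as follows. Carrying a bound on a nonnegative $q\in W_N$ across a distance $D$ in time $t$ costs about $e^{D^2/t}$. Extrapolating back to time zero costs about $e^{N\sqrt t}$. The floor allows a cost of $e^L$, which suggests $t\approx D^2/L$ and $N\approx L^{3/2}/D$ matched moments.

## 3. RESULTS

We begin with the construction of approximants.

**Lemma 1.** Let $G,G'$ be probability measures on $[-R,R]\times[-\tau,\tau]$ with equal integrals on $W_N$. If $\rho=2(R/\sqrt N+\sqrt\tau)\le1/2$, then $\|\alpha_G-\alpha_{G'}\|_1\le2\rho^N$.

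*Proof.* Since $H_k(y,t)=\mathbf E(y+\sqrt{-t}\,\xi)^k$, we have $|H_k|\le(R+\sqrt{k\tau})^k$. As $k!\ge(k/e)^k$, it follows that $|H_k|/\sqrt{k!}\le\rho^k$ for $k>N$. Also $\|h_k\phi\|_1\le1$. The series $\sum_kH_k(y,t)h_k\phi/\sqrt{k!}$ therefore converges in $L_1$, and its Fourier transform identifies it as $\phi(\cdot\,;y,1-t)$. Integration against $G-G'$ leaves at most $2\sum_{k>N}\rho^k$. ∎

**Lemma 2.** Let $X$ be a compact convex set in the plane containing a horizontal segment, let $G$ be a compactly supported probability measure on the plane, and let $N\ge1$. Suppose that

$$\max_Xq\le K\int q\,dG\quad\text{for all }q\in W_N\text{ with }q\ge0\text{ on }X.\tag{3}$$

Then for every integer $n>6NK$ there are $x_1,\dots,x_n\in X$, at most $2N+1$ of them distinct, with $n^{-1}\sum_jq(x_j)=\int q\,dG$ on $W_N$.

*Proof.* Let $V=\{p\in W_N:\int p\,dG=0\}$, an $N$-dimensional space with norm $\max_Xp-\min_Xp$. If $p$ lies on the unit sphere, (3) applied to $\max_Xp-p$ gives $\max_Xp\ge1/K$. In particular $p\ge-1$ on $X$.

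The open sets $\{p:p(x)>1/(2K)\}$, $x\in X$, cover the sphere, which has dimension $N-1$. Hence there are points $\zeta_l\in X$ and a finite partition of unity $\{\chi_l\}$, with at most $N$ functions positive at any point, such that $p(\zeta_l)>1/(2K)$ whenever $\chi_l(p)>0$.

Fix $x_0\in X$. For $p=rp'$ with $p'$ on the sphere and $0\le r\le1$, put $u_l=(n-N)r\chi_l(p')$. For each $l$ with $u_l>0$, place $\lfloor u_l\rfloor$ points at $\zeta_l$ and one at $x_0+(u_l-\lfloor u_l\rfloor)(\zeta_l-x_0)$. Place the rest of the $n$ points at $x_0$. The sum of the evaluations at these points is an element $\Phi(p)$ of the dual of $V$, and it depends continuously on $p$.

On the sphere, since $K\ge1$,

$$\Phi(p)(p)\ge(n-2N)/(2K)-2N>0.$$

By Brouwer's theorem $\Phi$ vanishes somewhere in the ball, and this gives the required points. ∎

With $n=\lfloor1/\varepsilon\rfloor$, coincident points can be grouped into exactly $m$ terms of mass at least $\varepsilon$, for any $m$ with $2N+1\le m\le1/\varepsilon$.

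**Lemma 3.** For each $\ell_0>0$ there is $c_0>0$ with the following property. Let $G$ be a probability measure on $[a,b]\times[-\theta,0]$, where $\ell=b-a\ge\ell_0$ and $\theta+\ell^2/L\le c_0$. Let $\varepsilon^{1/40}\le d\le\ell$, and suppose each of the strips $\{y\le a+d\}$ and $\{y\ge b-d\}$ has $G$-mass at least $\varepsilon^{1/4}$. Put $\lambda=\theta+d^2/L$. If $L/\sqrt\lambda\le m\le1/\varepsilon$, then

$$\operatorname{dist}(\alpha_G,S_m^4(\varepsilon))\le\exp\{-L/(1000\sqrt\lambda)\}.$$

*Proof.* Translate so that $a=-b$, and set

$$I=[a-d,b+d],\qquad X=I\times[-\theta,1/100],\qquad N=\lfloor L/(320\sqrt\lambda)\rfloor.$$

Constants may depend on $\ell_0$. For small $c_0$, $L$ is large and $N\ge L$.

Let $k_s(x,y)$ be the transition density of Brownian motion killed on leaving $I$, and let $\partial(x)$ be the distance from $x$ to the ends of $I$. The ratio $k_s(x,y)/\phi(y;x,s)$ is the probability that the straight path from $x$ to $y$, plus $\sqrt s$ times a standard bridge, stays in $I$. By convexity it is nonincreasing in $s$. At $s=\max(1,|I|^2)$ the first term of the sine series for $k_s$ dominates, because $|\sin jx|\le j|\sin x|$. The ratio there is at least $c\,\partial(x)\partial(y)/|I|^2$. Since $|I|^2\le L$,

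$$k_s(x,y)\ge cL^{-1}\partial(x)\partial(y)e^{-(x-y)^2/2s},\qquad0<s\le1.\tag{4}$$

Let $q\in W_N$ be nonnegative on $X$, and write $\bar q=\int q\,dG$. Some $(\mu,t')\in[b-d,b]\times[-\theta,0]$ has $q(\mu,t')\le\varepsilon^{-1/4}\bar q$. For $0<t\le1/100$, optional stopping gives

$$q(\mu,t')\ge\int_Ik_{t-t'}(\mu,y)\,q(y,t)\,dy.$$

Let $J$ be $I$ or $[b-d,b+d]$, and let $J'$ be $J$ with length $d/N^2$ removed from each end. Apply (4) and the first inequality of (2) on $J'$. The second inequality of (2) extends the result to $J$ at a constant cost. We obtain

$$\max_{y\in J}q(y,t)\le\Pi\,\varepsilon^{-1/4}e^{|J|^2/2t}\,\bar q,\qquad\Pi=CN^4Ld^{-3}.$$

The left end is treated in the same way. Thus $q\le\Pi\varepsilon^{-1/2}\bar q$ on the edge $t=1/100$ of $X$, and on both lateral edges for $t\ge t_0=8d^2/L$.

On a lateral edge, $q$ is a polynomial in $t$. Since $t_0\le1/200$ and $t_0+\theta\le8\lambda$, (2) extends the bound down to $t=-\theta$ at the cost of a factor $e^{80N\sqrt\lambda}\le\varepsilon^{-1/4}$. By the maximum principle, (3) holds with $K=\Pi\varepsilon^{-3/4}$.

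Now $N\le L^{3/2}/d$, so

$$6NK\le CL^9d^{-8}\varepsilon^{-3/4}\le CL^9\varepsilon^{-19/20}<\lfloor1/\varepsilon\rfloor.$$

Also $2N+1\le m$. Lemma 2 provides a member of $S_m^4(\varepsilon)$, and Lemma 1, with $R=3\ell/2$ and $\tau=1/100$, bounds its error by $2^{1-N}$. ∎

We turn to lower bounds. Let $\alpha_0=\nu*\phi$ for a probability measure $\nu$ on the line, and put $F_0(z)=\int e^{zy}d\nu(y)$ and $\psi=\ln F_0$. We assume that

$$\psi(z)\le L+z^2\quad\text{for all real }z.\tag{5}$$

For $g=\sum_j\pi_j\phi(\cdot\,;\mu_j,1-t_j)\in S_m^4(\varepsilon)$, put

$$P_j(z)=\mu_jz-t_jz^2/2,\qquad F=\sum_j\pi_je^{P_j}.$$

Then $F(z)-F_0(z)=e^{-z^2/2}\int e^{zx}(g-\alpha_0)\,dx$.

**Lemma 4.** Suppose (5) holds, $L$ is large, and $\|g-\alpha_0\|_1\le e^{-S}$ with $S\ge2L$. Then for $k\ge2$ and all complex $z$,

$$|F(z)-F_0(z)|\le\exp\{-(1-1/k)S+Ck(L+|z|^2)\}.$$

*Proof.* By (5) and Chernoff's bound, $\alpha_0$ gives mass at most $2\varepsilon^2$ to $\{|x|>\sqrt{18L}\}$. Because of the floor, each normal density in $g$ gives this set probability at most $3\varepsilon$. Hence $|\mu_j|\le\sqrt{18L}$ and $1-t_j\le18$. The result follows from Hölder's inequality,

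$$\int|e^{zx}||g-\alpha_0|\le\|g-\alpha_0\|_1^{1-1/k}\Big(\int e^{k|z||x|}(g+\alpha_0)\Big)^{1/k}.\qquad∎$$

Lemma 4 is informative only for $|z|$ up to order $\sqrt S$. The next two lemmas reach real $z$ of order $S/\sqrt L$. For $B\ge1$, $M=64B$, $z>0$ and an entire function $H$, define

$$T_zH=\frac1{2\pi i}\int_{\omega-i\infty}^{\omega+i\infty}H(z/w)\,e^{M(w^2-w)}\frac{dw}{w-1}.$$

The value does not depend on $\omega>1$.

**Lemma 5.**

(i) For $\omega\ge2$, $|T_zH|\le e^{M\omega^2}\max_{|\zeta|\le z/\omega}|H(\zeta)|$.

(ii) If $P(\zeta)=y\zeta-t\zeta^2/2$ with $t\ge0$, and $P\le B$ on $[0,z]$, then $|T_ze^P-e^{P(z)}|\le e^{-B}$.

(iii) If $H(\zeta)=e^{y\zeta}$, then $T_zH=u(zy)$, where $u(x)=\sum_ka_kx^k/k!$ and $0<a_k\le1$.

*Proof.* Part (i) is a direct estimate of the integral.

For (ii), move the path to the rays $w=\frac14+s(1\pm i)$, $s\ge0$. On these rays $\operatorname{Re}(w^2-w)=-\frac3{16}-\frac s2$. The same upper bound holds on the horizontal connecting segments at large height $s$, where $H(z/w)$ is bounded. The move is therefore valid, and it collects the residue $e^{P(z)}$ at $w=1$.

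On the rays write $z/w=x+ix'$ and $v=1-x'^2/x^2$. Then $0<x\le4z$ and $1/(1+4s)\le v\le1$. Concavity and $P(0)=0$ give $P\le4B$ on $[0,4z]$, so

$$\operatorname{Re}P(z/w)=P(vx)/v\le4B(1+4s).$$

As $|w-1|\ge1/2$, the integrand has modulus at most $2e^{-8B-16Bs}$. This proves (ii).

For (iii), let $\Gamma_k$ be the gamma distribution function of shape $k$ and unit scale, with $\Gamma_0=1$. Then

$$w^{-k}(w-1)^{-1}=\int_0^\infty e^{-r(w-1)}\Gamma_k(r)\,dr.$$

Expanding $e^{zy/w}$ and performing the Gaussian integral in $w$ gives $a_k=\int_0^\infty\Gamma_k(r)\phi(r;M,2M)\,dr$. ∎

**Lemma 6.** For each $K\ge1$ there is $C_K$ with the following property. Suppose $L\ge C_K$, (5) holds, and $|\psi|\le KL$ on $[0,8z_0]$, where $z_0>0$. If, for some $m$, a density $g\in S_m^4(\varepsilon)$ satisfies

$$\|g-\alpha_0\|_1\le\exp\{-C_K(L+z_0\sqrt L)\},$$

then there is a polynomial $P$ of degree at most two with

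$$P(0)=0,\qquad P(z_0)\ge\psi(z_0)-L,\qquad P\le\psi+2L\ \text{ on }[0,2z_0].\tag{6}$$

*Proof.* Put $Z=8z_0$ and $B=40KL$. Apply Lemma 4 with $k=2$ and Lemma 5(i) with $\omega=2+Z^{1/2}L^{-1/4}$. For large $C_K$ this gives

$$|T_zF-T_zF_0|\le e^{-B},\qquad0<z\le Z.\tag{7}$$

By Lemma 5(ii) and (iii),

$$|u(x)-e^x|\le e^{-B}\quad(x\le B),\qquad0<u(x)\le e^x\quad(x\ge0).\tag{8}$$

In particular $T_zF_0=\int u(zy)\,d\nu\le e^{KL}+e^{-B}$.

Call term $j$ *narrow* if $t_j\ge0$ and *wide* otherwise. For a wide term, $e^{P_j}$ is the moment generating function of the normal law $\nu_j$ with mean $\mu_j$ and variance $-t_j$. Hence $T_ze^{P_j}=\int u(zy)\,d\nu_j\ge-e^{-B}$.

Suppose $z\le Z$ and every narrow $P_j$ is at most $B$ on $[0,z]$. By Lemma 5(ii), the narrow terms obey the same lower bound. Then (7) and the floor give

$$T_ze^{P_j}\le\varepsilon^{-1}(e^{KL}+3e^{-B})\le e^{3KL}\quad\text{for every }j.\tag{9}$$

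At the first $z\le Z$ where a narrow $P_j$ reached $B$, (9) would contradict Lemma 5(ii). So there is no such $z$, and (9) holds throughout $(0,Z]$.

We next truncate the wide terms. Put $Y=B/Z$, and let $\nu'$ be $\nu$ or one of the $\nu_j$. The preceding bounds give $\int_{y>Y}u(Zy)\,d\nu'\le e^{B/10}$. Since $u$ increases on $[0,\infty)$,

$$\nu'(y>Y)\le2e^{-9B/10}.\tag{10}$$

The coefficients of $u$ are positive, so $\ln u(e^s)$ is convex and $u(x/2)/u(x)$ is nonincreasing for $x>0$. Thus $u(zy)\le2e^{-B/2}u(Zy)$ for $y>Y$ and $0<z\le Z/2$. For such $z$,

$$\Big|\int u(zy)\,d\nu'-\int_{y\le Y}e^{zy}d\nu'\Big|\le3e^{-2B/5},\qquad\int_{y>Y}e^{zy}d\nu\le e^{-B/2}F_0(Z)\le e^{-2B/5}.$$

Define $f_j=e^{P_j}$ for narrow terms and $f_j(z)=\int_{y\le Y}e^{zy}d\nu_j$ for wide ones. With (7) we obtain

$$\Big|\sum_j\pi_jf_j(z)-F_0(z)\Big|\le8e^{-2B/5}\le\tfrac12F_0(z),\qquad0<z\le Z/2.$$

Choose $j$ with $f_j(z_0)\ge F_0(z_0)/2$. The floor gives $f_j\le2F_0/\varepsilon$ on $(0,2z_0]$. If term $j$ is narrow, $P=P_j$ satisfies (6).

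Suppose it is wide, and write $v=-t_j$. By (10), $\mu_j<Y$ and $J=(Y-\mu_j)^2/2v\ge B/2$. Let $z_*=(Y-\mu_j)/v$. If $z_*<2z_0$, then

$$f_j(z_0)\le e^{z_0Y}\int e^{z_*(y-Y)/2}d\nu_j=e^{B/8-3J/4}\le e^{-B/4},$$

contrary to the choice of $j$. Hence $\mu_j+vz\le Y$ for $z\le2z_0$. This is the mean of the tilted normal law, so $e^{P_j}/2\le f_j\le e^{P_j}$ on $(0,2z_0]$. Again $P_j$ satisfies (6). ∎

We can now determine the rate for individual variances.

**Theorem 1.** There are absolute constants $\kappa_0,c,C>0$ such that, if $\kappa\le\kappa_0$ and $L/\sqrt\kappa\le m\le1/\varepsilon$, then

$$\exp\{-CL/\sqrt\kappa\}\le E^4\le\exp\{-cL/\sqrt\kappa\}.$$

The lower bound holds for every $m\le1/\varepsilon$. For $\theta=0$ the exponent $L/\sqrt\kappa$ equals $L^{3/2}/D$.

*Proof.* The upper bound is Lemma 3 with $d=\ell=2D$, for which $\kappa\le\lambda\le4\kappa$.

For the lower bound, take

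$$\alpha_0=(1-\eta)\phi(\cdot\,;0,1)+\eta\,\phi(\cdot\,;D,1+\theta),\qquad\eta=\varepsilon^{12}.\tag{11}$$

Then $F_0=1-\eta+\eta e^Q$ with $Q(z)=Dz+\theta z^2/2$, and (5) holds. Define $z_0>0$ by $Q(z_0/2)=12L$. Then $z_0\le C\sqrt{L/\kappa}$, and $0\le\psi\le3072L$ on $[0,8z_0]$. For $z\ge z_0/2$ we have $Q-12L\le\psi\le Q-11L$.

If $P$ satisfied (6), then $R=P-Q$ would have $R(z_0)\ge-13L$, while $R(z_0/2)$ and $R(2z_0)$ would be at most $-9L$. But $R$ is a quadratic vanishing at zero, so

$$R(z_0)=\tfrac43R(z_0/2)+\tfrac16R(2z_0)\le-13.5L.$$

No such $P$ exists, and Lemma 6 gives the bound. ∎

The density (11) depends on $\varepsilon$. The same obstruction applies to fixed densities, with a rate set by the ends of the mixing distribution.

**Theorem 2.** Let $\alpha_0=\nu*\phi$, where $\nu$ is a fixed probability measure on $[a,b]$, and let $\beta>0$. Suppose that $-\ln\nu[a,a+x]$ and $-\ln\nu[b-x,b]$ both lie between positive multiples of $x^{-\beta}$ for small $x>0$. Then there are $c,C>0$, depending on $\nu$, such that for small $\varepsilon$ and $L^{3/2+1/\beta}\le m\le1/\varepsilon$,

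$$\exp\{-CL^{3/2+1/\beta}\}\le\operatorname{dist}(\alpha_0,S_m^4(\varepsilon))\le\exp\{-cL^{3/2+1/\beta}\}.$$

*Proof.* The upper bound is Lemma 3 with $\theta=0$ and $d$ a large multiple of $L^{-1/\beta}$.

For the lower bound, translate so that $b=0$. Then (5) holds for large $L$, and $\psi$ is nonincreasing. For $x,z>0$,

$$e^{-zx}\nu[-x,0]\le F_0(z)\le e^{-zx}+\nu[-x,0].$$

Taking $x=z^{-1/(1+\beta)}$ gives $c_1z^\gamma\le-\psi(z)\le C_1z^\gamma$ for large $z$, where $\gamma=\beta/(1+\beta)<1$.

Fix $r>1$ with $r>1+4C_1r^\gamma/c_1$. Put $z_1=(4L/c_1)^{1/\gamma}$ and $z_0=rz_1$. Then $|\psi|\le KL$ on $[0,8z_0]$ for a constant $K$.

If $P$ satisfied (6), then $P(z_1)\le-2L$ and $P(2z_0)\le0$. Since $P(z)/z$ is affine, interpolation gives $P(z_0)/z_0\le-L/z_1$, that is, $P(z_0)\le-rL$. This contradicts $P(z_0)\ge-(1+4C_1r^\gamma/c_1)L$. Lemma 6 finishes the proof, since $z_0$ is a constant multiple of $L^{1+1/\beta}$. ∎

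For a common variance we can also identify the leading constant.

**Theorem 3.** For each $0<\delta<1/2$ there is $\kappa_\delta>0$ such that, if $\kappa\le\kappa_\delta$ and $3L\le m\le1/\varepsilon$, then

$$\kappa^{(1/2+\delta)L}\le E^2\le\kappa^{(1/2-\delta)L}.$$

The lower bound holds for every $m\le1/\varepsilon$. For $\theta=0$ and fixed $D$, the two bounds give $\ln(1/E^2)\sim\frac12L\ln L$.

*Proof.* Constants may depend on $\delta$.

*Upper bound.* Let $N=2r$ be the largest even integer not exceeding $(1-\delta)L$. Let $p$ have degree at most $N$ and be nonnegative where $x^2\le4r+4$. By the Markov–Lukács theorem [16],

$$p=p_1^2+(4r+4-x^2)p_2^2,\qquad\deg p_1\le r,\quad\deg p_2\le r-1.$$

In the norm of $L_2(\phi)$, (1) gives $\|xp_2\|^2\le4r\|p_2\|^2$. Hence $\mathbf Ep(\xi)\ge\|p_1\|^2+4\|p_2\|^2$. By (1) and the Cauchy–Schwarz inequality,

$$p(x)\le(r+1)^2e^{x^2/2}\,\mathbf Ep(\xi)\quad\text{for all real }x.\tag{12}$$

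For a large constant $\Lambda$, set

$$t=\Lambda\kappa,\qquad R=D+\sqrt{(t+\theta)(2N+4)},\qquad X=[-R,R]\times\{t\}.$$

Let $q\in W_N$ be nonnegative on $X$, and let $(\mu,t')\in[-D,D]\times[-\theta,0]$. Then (12) applies to $p(x)=q(\mu+x\sqrt{t-t'},t)$, for which $\mathbf Ep(\xi)=q(\mu,t')$. The points of $X$ correspond to

$$|x|\le2\sqrt{L/\Lambda}+\sqrt{(1+1/\Lambda)(2N+4)}.$$

For large $\Lambda$ and $L$ this gives $x^2/2\le(1-\delta/2)L$.

Thus (3) holds for every $\alpha_G\in A(D,\theta)$ with $K=L^2e^{(1-\delta/2)L}$, and $6NK<\lfloor1/\varepsilon\rfloor$. Lemma 2 gives a member of $S_m^2(\varepsilon)$ with variance $1-t$. By Lemma 1 its error is at most $2(C\kappa)^{N/2}$, which suffices for small $\kappa$.

*Lower bound.* Take $\alpha_0$ from (11). Suppose $g\in S_m^2(\varepsilon)$ has variance $1-t$ and error at most $e^{-S}$, where $S=(\frac12+\delta)L\ln(1/\kappa)$. Fix an integer $k\ge3$ with

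$$(1-1/k)(\tfrac12+\delta)>\tfrac12(1+3/k).\tag{13}$$

By Lemma 4,

$$e^{L/2}|F-F_0|\le\Delta:=e^{-(1-1/k)S+CL}\quad\text{on }|z|\le\sqrt L.$$

First let $t\le0$. Then $F$ is the moment generating function of a mixture of possibly degenerate normal laws with masses at least $\varepsilon$. Its second and fourth moments satisfy $M_4\le3M_2^2/\varepsilon$. The moments belonging to $F_0$ satisfy $M_4\ge M_2^2/\eta$, and both are at least $\eta$. By Cauchy's estimate, corresponding moments differ by at most $\Delta\le\eta/2$. This is impossible, since $\eta=\varepsilon^{12}$.

Now let $0<t<1$. Put $\rho=\sum_j\pi_j\delta_{\mu_j}$ and $\rho_0=(1-\eta)\rho_1+\eta\rho_2$, where $\rho_1$ and $\rho_2$ have densities $\phi(\cdot\,;0,t)$ and $\phi(\cdot\,;D,t+\theta)$. The moment generating functions of $\rho$ and $\rho_0$ differ by $e^{tz^2/2}(F-F_0)$. Hence their $l$th moments differ by at most $(2\sqrt L)^l\Delta$ for $l\le2L$.

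Let $r=\lceil(1+1/k)L/2k\rceil$, and let $U(y)$ be the monic multiple of $h_r(y/\sqrt{kt})$. Let $p$ be $U^{2k}$ or $U^{2k+2}$. Its degree $n$ lies in $[L,(1+3/k)L]$, and its zeros have modulus at most $2\sqrt{Lt}$. Therefore

$$\Big|\int p\,d(\rho-\rho_0)\Big|\le(4\sqrt L)^n\Delta.$$

We claim that $\int p\,d\rho_2\ge(c\kappa L)^{n/2}$. Since $p$ is the square of a monic polynomial, the integral is at least $(n/2)!\,(t+\theta)^{n/2}$. This settles the case $t+\theta\ge\kappa/32$. Otherwise $D^2\ge\kappa L/2\ge16Lt$, so $p\ge(D/2)^n$ on $[D,\infty)$, and the claim again follows.

By (13), for small $\kappa$, $\int p\,d\rho$ is therefore within a factor two of $\int p\,d\rho_0$. Define

$$\Psi(\rho)=\Big(\int U^{2k+2}d\rho\Big)^k\Big/\Big(\int U^{2k}d\rho\Big)^{k+1}.$$

The floor gives $\max_jU(\mu_j)^{2k}\le\varepsilon^{-1}\int U^{2k}d\rho$. Hence $\Psi(\rho)\le e^L$, and so $\Psi(\rho_0)\le Ce^L$.

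One of the two parts of $\rho_0$ carries at least half of $\int U^{2k}d\rho_0$. Consequently

$$\Psi(\rho_0)\ge2^{-k-1}\min\{\Psi(\rho_1),\ \Psi(\rho_2)/\eta\}.$$

Jensen's inequality gives $\Psi(\rho_2)/\eta\ge e^{12L}$. It remains to show that $\Psi(\rho_1)/e^L\to\infty$.

The ratio $\Psi$ is unchanged when $U$ is multiplied by a constant. Put $f(x)=h_r(x)^2e^{-x^2/2}$. A change of variable gives

$$\Psi(\rho_1)=c\Big(\int f^{k+1}e^{x^2/2}dx\Big)^k\Big/\Big(\int f^kdx\Big)^{k+1}.$$

Since $f\le1$ and $\int f=\sqrt{2\pi}$, the denominator is bounded. By the recurrence in (1), the $2l$th moment of the even density $h_r^2\phi$ is asymptotic to $\binom{2l}{l}r^l$. After scaling by $2\sqrt r$, this law therefore tends to the arcsine law on $[-1,1]$.

It follows that $\int_Jf\ge c$ for $J=\{4r(1-1/2k)\le x^2\le4r\}$. Hölder's inequality gives $\int_Jf^{k+1}\ge cr^{-k/2}$, whence

$$\Psi(\rho_1)\ge cr^{-k^2/2}\exp\{(1+1/k)(1-1/2k)L\}.$$

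The coefficient of $L$ exceeds one, which gives the contradiction. ∎

These rates determine how large an equal-mass sieve must be for estimation.

**Corollary 1.** Fix $D\ge1$ and $0<\delta<1$, and consider $n$ independent observations from a density in $A(D,0)$. There are $c,C>0$, depending on $D$, such that a maximum expected $L_1$ error of $n^{-1/2+o(1)}$ is

(i) attainable by an estimator in $S_m^3$ with $m=\lceil\exp\{C(\ln n)^{2/3}\}\rceil$, and unattainable if $m\le\exp\{c(\ln n)^{2/3}\}$;

(ii) attainable by an estimator in $S_m^1$ with $m=\lceil n^{(1+\delta)/\ln\ln n}\rceil$, and unattainable if $m\le n^{(1-\delta)/\ln\ln n}$.

*Proof.* The negative statements follow from the lower bounds of Theorems 1 and 3, with $1/\varepsilon$ equal to the stated bound on $m$.

For the positive statements, those theorems give approximants with error at most $n^{-1/2}$, means in $[-\sqrt L,\sqrt L]$ and variances in $[1/2,2]$. Rounding these parameters to multiples of $1/n$ costs $O(1/n)$ and leaves $n^{O(m)}$ candidates. Among $M$ fixed candidates, the minimum distance estimate has expected error at most three times the best error plus $C\sqrt{\ln M/n}$ [19]. Since $m=n^{o(1)}$, the result follows. ∎

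## 4. EXAMPLES

The following examples are worked analytically. Each isolates one feature of the results.

*Example 1. Fitted variance held at its true value.* Let

$$\alpha_0=(1-\varepsilon/2)\phi(\cdot\,;0,1)+(\varepsilon/2)\phi(\cdot\,;1,1),$$

and let $g\in S_m^2(\varepsilon)$ have unit variance and error $\Delta$. Put $\chi(y)=\sin^2(\pi y/2)$. Comparison of characteristic functions at finitely many points shows that $\sum\pi_j\chi(\mu_j)$ and $\sum\pi_j\chi(\mu_j)^2$ both equal $\varepsilon/2+O(\Delta)$. The floor gives

$$\varepsilon\sum\pi_j\chi(\mu_j)^2\le\Big(\sum\pi_j\chi(\mu_j)\Big)^2,$$

so $\Delta\ge c\varepsilon$. By the proof of Theorem 3, lowering the common variance by an amount of order $1/L$ makes the error smaller than every power of $\varepsilon$.

*Example 2. Sharp and smooth mixing densities.* If $\nu$ is uniform on $[-1,1]$, Lemma 3 with $\varepsilon=1/m$ and $d=m^{-1/40}$ gives

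$$\operatorname{dist}(\nu*\phi,S_m^3)\le\exp(-m^{1/40})$$

for large $m$. If instead $\nu$ has the infinitely differentiable density proportional to $\exp\{-1/(1-y^2)\}$ on $(-1,1)$, Theorem 2 applies with $\beta=1$. The distance is then $\exp\{-\Theta((\ln m)^{5/2})\}$. The smoother mixing density is much harder to approximate.

*Example 3. A short range of true variances.* Fix $D$ and a small $\theta>0$, and let $m\to\infty$ with equal masses. Then $\kappa\to\theta$, and the worst-case errors lie between fixed powers of $1/m$. For $S_m^1$ both exponents are $(\frac12+o(1))\ln(1/\theta)$ as $\theta\to0$. For $S_m^3$ both are of order $\theta^{-1/2}$.

## 5. DISCUSSION

For the classes considered here, once the number of terms exceeds a power of $\ln(1/\varepsilon)$, the approximation rate is governed by the floor. In particular, if $\varepsilon_m$ is a fixed power of $1/m$, individual masses improve on equal masses by at most a constant factor in the exponent of the error. Individual variances change the order of that exponent, from $\ln m\,\ln\ln m$ to $(\ln m)^{3/2}$ for location mixtures. This gives a quantitative form to the comparison of sieves made in reference [1].

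The approximants come from a fixed point argument, and we have not shown that EM or the adaptive mixtures recursion finds them. The leading constants in Theorems 1 and 2 remain undetermined, as do the exact exponents in Example 3 for fixed $\theta$. The multivariate problem, where a covariance can be reduced in many directions, is also left open.
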